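# How Far Are Proximal Points from a Track?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mifflin and Sagastizábal proved that, near a nondegenerate minimizer of a convex function with a fast track, proximal points lie on that track. We drop the assumption that a track exists and estimate the resulting error. For any closed convex function on $\mathbb R^n$ with a nondegenerate minimizer, we construct a delta-convex track tangent to the subspace $\mathcal U$. Nearby proximal points miss it by at most a multiple of the power $1/(\dim\mathcal U+1)$ of a *defect*, an integral of eigenvalues of the Jacobian of the proximal mapping. The exponent is optimal. In the mean the bound is linear, and it can be reversed on a smaller neighborhood. The mean error in the Jacobian formula of Mifflin and Sagastizábal is also bounded linearly. Without nondegeneracy, a corresponding uniform bound holds for a number of tracks depending only on $n$. As an application, if the proximal images of all small neighborhoods of a minimizer are neighborhoods in a topological manifold, then the minimizer is nondegenerate and the manifold is locally a track.

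*Keywords:* Convex minimization, proximal points, $\mathcal{VU}$-decomposition, identifiability, Hessian measures

*Mathematics Subject Classification:* 49J52, 90C25, 26B25

## 1. Introduction and motivation

Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be a closed proper convex function with minimizer $\bar x$, and fix $\mu>0$. The proximal point of $x$ and its associated subgradient are

$$p(x):=\arg\min_y\{f(y)+\tfrac\mu2|y-x|^2\},\qquad g(x):=\mu(x-p(x))\in\partial f(p(x)).\tag{1}$$

The $\mathcal{VU}$-theory of [12] splits $\mathbb R^n$ into the span $\mathcal V$ of $\partial f(\bar x)$ and its orthogonal complement $\mathcal U$. A fast track is a $C^2$ trajectory, tangent to $\mathcal U$, made of minimizers of $f$ in the $\mathcal V$-directions. Suppose that one exists and that $\bar x$ is *nondegenerate*, meaning $0\in\operatorname{ri}\partial f(\bar x)$. Mifflin and Sagastizábal [15, Theorem 5.2] showed that $p(x)$ then lies on the fast track for $x$ near $\bar x$, and they computed the Jacobian $Jp(x)$.

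Their theorem has been extended in several ways. Hare [7] related fast tracks to the partial smoothness of Lewis [13]. Nonconvex versions appear in [16], [8] and [3]. Drusvyatskiy and Lewis [4] characterized identifiable $C^2$ manifolds on which $f$ is $C^2$. Lewis, Liang and Tian [14] obtained identification from a constant-rank condition on a smooth subdifferential graph. Recently Wu, Lee and Xie [22] proved identification under $C^1$ partial smoothness and nondegeneracy.

All these results presuppose some smooth structure, and it may be absent. The function $\sqrt{u^4+w^2}$ has a nondegenerate minimizer and no fast track (see [4]). Wang, Ma and Fattahi [21] exhibit natural finite-max problems with no $C^2$ identifiable manifold.

Our aim is a version of [15, Theorem 5.2] that applies whether or not a track exists. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of the symmetric matrix $Jp(x)$, which exists almost everywhere. For $0\le d<n$, the *defect of order $d$* of a measurable set $X$ is

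$$E_d(X):=\int_X\lambda_1\cdots\lambda_{d+1}\,dx .\tag{2}$$

Let $m=\dim\mathcal U$. At a nondegenerate minimizer, Theorem 5.1 bounds the distance from nearby proximal points to one track by a multiple of $E_m^{1/(m+1)}$. It also compares $E_m$, from both sides and on nested neighborhoods, with the mean thickness of the set of proximal points. Theorem 5.3 bounds the mean error in the Jacobian formula. When a fast track exists the defect vanishes and we recover [15, Theorem 5.2]. Theorem 5.5 dispenses with nondegeneracy and treats every $d$, using a bounded number of tracks.

Several ingredients come from convex geometry. The defect is comparable to a Hessian measure. That the vanishing of such a measure forces flat pieces in a graph is known from Colesanti and Hug [2]; see also Jerrard and Pakzad [10]. Our construction of tracks follows the idea of Zajíček [23] for covering singular sets by delta-convex surfaces. Our lower bounds for the defect use the tilting argument behind Alexandrov's maximum principle and John ellipsoids of sublevel sets, both standard in Monge–Ampère theory [6]. The contribution here is the set of estimates, which to our knowledge are new, together with their topological consequence, Theorem 5.7.

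Section 2 collects the $\mathcal{VU}$-objects and defines tracks. Section 3 studies the defect, and Section 4 constructs tracks. The main results are in Section 5, and Section 6 comments on their scope.

The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line. We write $\mathbb B(x,R)$ for an open ball. For a subspace $A$, $P_A$ is the orthogonal projection onto $A$, and $\mathbb B_A(s)$ is the closed ball of radius $s$ about $0$ in $A$. The Hausdorff content $\mathcal H^j_\infty(Y)$ is the infimum of $\sum_l r_l^j$ over countable covers of $Y$ by balls of radii $r_l$. We use the area formula and Vitali's covering lemma as in [5]. The latter says that a family of balls with bounded radii has a disjoint countable subfamily whose fivefold enlargements cover the original union.

## 2. Background from $\mathcal{VU}$-theory

### 2.1. The space decomposition

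Let $\mathcal V:=\operatorname{lin}\partial f(\bar x)$ and $\mathcal U:=\mathcal V^\perp$, with dimensions $k$ and $m$ and orthonormal basis matrices $\bar V$ and $\bar U$. Put $u\oplus w:=\bar Uu+\bar Vw$, and define coordinates by

$$p(x)=\bar x+u(x)\oplus w(x),\qquad g(x)=a(x)\oplus\gamma(x),\qquad \Phi(x):=(u(x),\gamma(x)).\tag{3}$$

Both $p$ and $g/\mu$ are nonexpansive, so $\Phi$ is Lipschitz. The pair $(u,\gamma)$ is the implicit function of [15, Theorem 5.1], and also the variable of Spingarn's partial inverse [20].

Whenever Lagrangians are used, we assume that $\bar x$ is nondegenerate and that $m,k\ge1$. If $k=0$ there is nothing to locate. If $m=0$, nondegeneracy gives $p(x)=\bar x$ near $\bar x$.

### 2.2. $\mathcal U$-Lagrangians

Following [12], for $0\oplus\gamma\in\partial f(\bar x)$ let

$$L(u;\gamma):=\inf_w\{f(\bar x+u\oplus w)-\gamma^\top w\},\tag{4}$$

and let $W(u;\gamma)$ be the set of minimizers. The function $L(\cdot;\gamma)$ is convex, with minimum $L(0;\gamma)=f(\bar x)$. Minimizing first in $w$ and then in $u$ shows that

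$$a\oplus\gamma\in\partial f(\bar x+u\oplus w)\iff w\in W(u;\gamma)\ \text{ and }\ a\in\partial L(u;\gamma).\tag{5}$$

Here $\partial L$ is taken with respect to $u$. Consequently

$$\Phi^{-1}(u,\gamma)=\{\bar x+u\oplus w+(a\oplus\gamma)/\mu:\ w\in W(u;\gamma),\ a\in\partial L(u;\gamma)\},\tag{6}$$

which is a convex set. Write $Q_s:=[-s,s]^k$.

**Definition 2.1.** A pair $(\rho,r)$ of positive numbers is *admissible* if

(i) $0\oplus\gamma\in\partial f(\bar x)$ whenever $|\gamma|\le2\sqrt k\rho$; and

(ii) $r\le\rho/\mu$ and, for each $\gamma\in Q_\rho$, the function $L(\cdot;\gamma)$ is finite and $\rho$-Lipschitz on $\{|u|<r\}$. □

For $0<s\le\rho$ we consider the open neighborhood of $\bar x$

$$X(r,s):=\{x:\ |u(x)|<r,\ \gamma(x)\in\operatorname{int}Q_s\}.$$

**Lemma 2.2.** *Let $\bar x$ be nondegenerate. For each small $\rho>0$, all small $r>0$ make $(\rho,r)$ admissible. For an admissible pair the following hold:*

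(i) *$\nabla L(0;\gamma)=0$ for all $\gamma\in Q_\rho$;*

(ii) *for $|u|<r$, the function $\psi_u:=-L(u;\cdot)$ is finite and convex near $Q_\rho$, and $\partial\psi_u(\gamma)=W(u;\gamma)$;*

(iii) *$\Phi$ maps $X(r,\rho)$ onto $\{|u|<r\}\times\operatorname{int}Q_\rho$, and $\operatorname{diam}X(r,\rho)\le C\rho/\mu$.*

**Proof.** Definition 2.1(i) holds for small $\rho$, and it gives

$$f(\bar x+u\oplus w)-f(\bar x)\ge2\sqrt k\rho|w|.$$

For $\gamma\in Q_\rho$, the number $|\gamma^\top w|$ is at most half of the left side. Hence

$$0\le L(u;\gamma)-f(\bar x)\le\tfrac32\big(L(u;0)-f(\bar x)\big).$$

By (5), $\partial L(0;0)=\{0\}$. So $L(\cdot;0)$ is finite near $0$ and has gradient zero at $0$ [17, Theorems 23.4 and 25.1]. Thus $L(u;\gamma)-f(\bar x)=o(|u|)$ uniformly on $Q_\rho$. This proves (i). By convexity, it also shows that the Lipschitz constants on $\{|u|<r\}$ tend to zero with $r$, which gives admissibility.

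The function $\psi_u$ is the conjugate of the closed proper convex function $w\mapsto f(\bar x+u\oplus w)$. It is finite for $|\gamma|<2\sqrt k\rho$, and (ii) follows.

The sets in (6) are therefore nonempty. Their elements satisfy $|a|\le\rho$ and $\sqrt k\rho|w|\le L(u;\gamma)-f(\bar x)\le\rho|u|$. This proves (iii). □

For $|u|<r$ define the *thickness*

$$\delta_s(u):=\operatorname{diam}\bigcup_{\gamma\in\operatorname{int}Q_s}W(u;\gamma).$$

By (6), it is the diameter of the set of proximal points $p(x)$ with $x\in X(r,s)$ and $u(x)=u$. In particular, no point is closer than $\delta_s(u)/2$ to all of them.

### 2.3. Tracks

In [15], $\bar x+u\oplus v(u)$ is a *fast track* if $v$ and $L(\cdot;0)$ are $C^2$ and, for small $u$, $v(u)\in W(u;\gamma)$ whenever $0\oplus\gamma\in\operatorname{ri}\partial f(\bar x)$. We keep the minimizing property, for a model function, and give up the smoothness.

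**Definition 2.3.** Let $\mathbb R^n=U\oplus V$ be any orthogonal decomposition with $\dim U=d<n$. Let $G_0,\dots,G_{n-d}$ be finite convex functions on an open convex subset of $U$, and let $\gamma_0,\dots,\gamma_{n-d}\in V$ be affinely independent. Denote by $v(u)\in V$ the unique solution of the linear system

$$G_0(u)+\gamma_0^\top v=\dots=G_{n-d}(u)+\gamma_{n-d}^\top v.\tag{7}$$

Any translate of the graph of $v$ is called a *$d$-dimensional track*. □

The components of $v$ are delta-convex, that is, differences of convex functions. Consider the convex model $\max_i\{G_i(u)+\gamma_i^\top w\}$. For every $\gamma$ in the simplex with vertices $\gamma_i$, the point $w=v(u)$ minimizes this model minus $\gamma^\top w$. System (7) is thus a counterpart of system (20) in [15].

We only use regular simplices. If the circumradius is $s$, then

$$|z|\le\frac Cs\max_i|(\gamma_i-\gamma_0)^\top z|\qquad\text{for all }z\in V.\tag{8}$$

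## 3. Properties of the defect

The mapping $p$ is the gradient of the convex function $h(x):=\sup_y\{x^\top y-f(y)/\mu-|y|^2/2\}$. The first lemma uses only that $p$ is the Lipschitz gradient of a convex function on an open convex set containing $X$.

**Lemma 3.1.** *Let $X$ be bounded and measurable, and let $0\le d<n$.*

(i) *Suppose that $d+1$ components of $\Psi:X\to\mathbb R^n$ are, up to additive constants, distinct components of $p$ in an orthonormal basis, and that the others are $1$-Lipschitz. Then $\operatorname{vol}\Psi(X)\le E_d(X)$.*

(ii) *$E_d(X)\le C(\operatorname{diam}X)^{n-d-1}\,\mathcal H_\infty^{d+1}(p(X))$.*

**Proof.** [(i)] In any orthonormal basis, $d+1$ rows of $Jp$ span a volume of at most $\lambda_1\cdots\lambda_{d+1}$. The other rows of $J\Psi$ have length at most $1$. So $|\det J\Psi|\le\lambda_1\cdots\lambda_{d+1}$, and the area formula applies.

[(ii)] The product $\lambda_1\cdots\lambda_{d+1}$ is at most the sum of the principal minors of $Jp$ of order $d+1$. The minor belonging to a coordinate subspace $A$ equals $\det J\Psi$, where $\Psi(x):=P_Ap(x)+P_{A^\perp}x$.

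On each translate of $A$, the map $P_Ap$ is the gradient of a convex function. Hence the fibers of $\Psi$ are convex, and $\Psi$ is injective on the set where $\det J\Psi\ne0$. By the area formula, the integral of the minor over $X$ is at most

$$\operatorname{vol}\Psi(X)\le\operatorname{vol}_{d+1}\big(P_Ap(X)\big)\,\operatorname{vol}_{n-d-1}\big(P_{A^\perp}X\big)\le C\,\mathcal H^{d+1}_\infty(p(X))(\operatorname{diam}X)^{n-d-1}.\qquad\square$$

Now fix an admissible pair $(\rho,r)$ and normalize the defect as

$$\mathcal E(r,s):=(\mu/\rho)^{k-1}E_m(X(r,s)).$$

The thickness is awkward to handle directly. We replace it by

$$\Delta(u):=\frac1\rho\Big(\operatorname*{mean}_{\partial Q_\rho}\psi_u-\operatorname*{mean}_{Q_\rho}\psi_u\Big),$$

which is linear in $L$. For $k=1$ the first mean is over the two endpoints.

For $1\le i\le k$, write $\gamma=(\gamma',t)$, where $t$ is the $i$-th coordinate. Let $\ell_i(u,\gamma')$ be the length of the interval formed by the subgradients of $t\mapsto\psi_u(\gamma',t)$ at the points of $(-\rho,\rho)$.

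**Lemma 3.2.** *The following hold on $\{|u|<r\}$:*

(i) *$\Delta$ is $2$-Lipschitz and $\Delta(0)=0$;*

(ii) *$c\,\delta_{\rho/4}\le\Delta\le\delta_\rho$;*

(iii) *$\int_{|u|<r}\Delta\,du\le C\,\mathcal E(r,\rho)$, and for each $i$*

$$\int_{|u|<r}\int_{(-\rho,\rho)^{k-1}}\ell_i\,d\gamma'\,du\le\mu^{k-1}E_m(X(r,\rho)).\tag{9}$$

**Proof.** Item (i) follows from admissibility and $L(0;\cdot)=f(\bar x)$.

For a finite convex function $\phi$ defined near $[-\rho,\rho]$, integration by parts gives

$$\frac{\phi(\rho)+\phi(-\rho)}2-\operatorname*{mean}_{[-\rho,\rho]}\phi=\frac1{4\rho}\int_{(-\rho,\rho)}(\rho^2-t^2)\,d\phi'(t).$$

Apply this on lines in each coordinate direction and average. We obtain

$$0\le\Delta(u)\le\frac1{4k}\sum_{i=1}^k\operatorname*{mean}_{\gamma'}\ell_i(u,\gamma').\tag{10}$$

By the chain rule and Lemma 2.2(ii), every subgradient of $t\mapsto\psi_u(\gamma',t)$ is the $i$-th component of some $w\in W(u;\gamma)$. Hence $\ell_i\le\delta_\rho$, and so $\Delta\le\delta_\rho$.

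By (6), every such triple $(u,\gamma'/\mu,w_i)$ is a value on $X(r,\rho)$ of

$$\Psi_i(x):=\big(u(x),\gamma'(x)/\mu,w_i(x)\big).$$

Lemma 3.1(i) and Fubini's theorem give (9). Together with (10), this proves (iii).

It remains to bound $\delta_{\rho/4}$. Subtracting an affine function from $\psi_u$ changes neither $\Delta(u)$ nor the thickness. So assume $\psi_u\ge0=\psi_u(0)$. Then $\psi_u(t\gamma)\le t\psi_u(\gamma)$ for $0\le t\le1$, and integration along rays gives

$$\operatorname*{mean}_{Q_\rho}\psi_u\le\frac k{k+1}\operatorname*{mean}_{\partial Q_\rho}\psi_u .$$

Therefore $\operatorname{mean}_{Q_\rho}\psi_u\le k\rho\Delta(u)$. For $\gamma\in Q_{\rho/2}$, Jensen's inequality on $\gamma+Q_{\rho/2}\subset Q_\rho$ yields $0\le\psi_u(\gamma)\le2^kk\rho\Delta(u)$. The subgradients of $\psi_u$ on $Q_{\rho/4}$ thus have norm at most $2^{k+2}k\Delta(u)$. □

## 4. Tracks for general convex functions

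### 4.1. One track at a nondegenerate minimizer

Let $(\rho,r)$ be admissible. Take a regular simplex in $\mathbb R^k$ centered at $0$, with circumradius $\rho/8$ and vertices $\gamma_0,\dots,\gamma_k$. Solve (7) with $G_i=L(\cdot;\gamma_i)$ and put

$$\chi(u):=\bar x+u\oplus v(u),\qquad|u|<r.$$

**Proposition 4.1.** *The map $v$ is $C$-Lipschitz, with $v(0)=0$ and $Jv(0)=0$. Moreover,*

$$|p(x)-\chi(u(x))|\le C\,\delta_{\rho/4}(u(x))\qquad\text{for all }x\in X(r,\rho/4).\tag{11}$$

**Proof.** System (7) reads $(\gamma_i-\gamma_0)^\top v(u)=\psi_u(\gamma_i)-\psi_u(\gamma_0)$. The first assertions follow from (8), admissibility and Lemma 2.2(i).

Let $u=u(x)$ and choose $w^i\in W(u;\gamma_i)$. By convexity of $\psi_u$,

$$(\gamma_i-\gamma_0)^\top w^0\le(\gamma_i-\gamma_0)^\top v(u)\le(\gamma_i-\gamma_0)^\top w^i .$$

Each $w^i$ is within $\delta_{\rho/4}(u)$ of $w(x)$. Now apply (8) to $z=v(u)-w(x)$. □

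### 4.2. Finitely many tracks around an arbitrary point

Without nondegeneracy we let the decomposition depend on the proximal point. We select it from a finite list, at a scale determined by a sublevel set of $h$. A *$j$-disc* is a closed ball in a $j$-dimensional affine subspace.

**Proposition 4.2.** *Let $h$ be any convex function on $\mathbb B(0,2)$ with Lipschitz gradient $p$, and let $0\le d<n$. There are a function $\tau:\mathbb B(0,1)\to[0,\infty)$ and a union $\Gamma$ of at most $C$ tracks of dimension $d$, each the graph of a $C$-Lipschitz map, such that for all $x\in\mathbb B(0,1)$*

$$\operatorname{dist}(p(x),\Gamma)\le C\tau(x),\tag{12}$$

$$E_d\big(\{z\in\mathbb B(0,2):|p(z)-p(x)|\le C\tau(x)\}\big)\ge c\,\tau(x)^{d+1}.\tag{13}$$

**Proof.** Put $j:=n-d$ and $\varepsilon:=1/(8n)$. For $x\in\mathbb B(0,1)$ and $t>0$ define

$$h_x(z):=h(z)-h(x)-p(x)^\top(z-x)\ge0,\qquad K_t:=\{z:|z-x|\le\tfrac12,\ h_x(z)\le t\}.$$

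The set $K_t$ is compact and convex, with nonempty interior. Let $\tau(x)$ be the infimum of those $t$ for which $K_t$ contains a $j$-disc of radius $\varepsilon$. It is finite.

*Construction of $\Gamma$.* The $j$-discs of radius $\varepsilon$ in the closed ball of radius $3/2$ form a compact family. Consider one of them, $z_0+\mathbb B_V(\varepsilon)$, and put $U:=V^\perp$. Let $\gamma_0,\dots,\gamma_j\in V$ be the vertices of a regular simplex centered at $0$ with circumradius $\varepsilon/2$.

Every sufficiently close disc of the family meets all the sets $z_0+\gamma_i+\mathbb B_U(\varepsilon)$. By compactness, a finite list of choices $(z_0,V,\gamma_0,\dots,\gamma_j)$ serves the whole family. The list depends only on $n$ and $d$.

For each entry of the list, define

$$G_i(u):=\max\{u^\top a-h(z_0+\gamma_i+a):\ a\in\mathbb B_U(\varepsilon)\},\qquad u\in U.$$

These functions are convex and $\varepsilon$-Lipschitz. By (8), the solution $v$ of (7) is $C$-Lipschitz. Let $\Gamma$ be the union of the resulting graphs.

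*Proof of (12).* Let $t>\tau(x)$. Take a $j$-disc of radius $\varepsilon$ in $K_t$ and an entry of the list that serves it. Write $p(x)=u+w$ with $u\in U$ and $w\in V$. For a number $b$ independent of $i$,

$$G_i(u)+\gamma_i^\top w+b=-\min_{a\in\mathbb B_U(\varepsilon)}h_x(z_0+\gamma_i+a)\in[-t,0].$$

Comparison with (7) gives $|(\gamma_i-\gamma_0)^\top(w-v(u))|\le t$. Hence $|w-v(u)|\le Ct$ by (8). Now let $t\downarrow\tau(x)$.

*Proof of (13).* Assume $\tau(x)>0$, and put $t:=\tau(x)/2$ and $K:=K_t$. The set $K$ contains no $j$-disc of radius $\varepsilon$. It contains one of radius $\varepsilon/4$, because $x+\frac14(K_{4t}-x)\subset K$.

By John's theorem, $K$ contains an ellipsoid whose $n$-fold enlargement contains $K$. Its semi-axes $\sigma_1\ge\dots\ge\sigma_n$ therefore satisfy $\varepsilon/(4n)\le\sigma_j<\varepsilon$. Let $Z$ be the span of the first $j-1$ axes and $A:=Z^\perp$. Then $\dim A=d+1$ and

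$$\operatorname{diam}P_AK<2n\varepsilon=\tfrac14 .$$

Shrink the ellipsoid toward $x$ by the factor $1/2$. With $\beta:=\varepsilon/(16n)$, we obtain a disc $q_0+\mathbb B_Z(2\beta)$ that lies within distance $1/4$ of $x$ and on which $h_x\le t/2$.

Fix $q\in q_0+\mathbb B_Z(\beta)$ and $\eta\in\mathbb B_A(t)$. The disc $q+\mathbb B_A(1/4)$ lies within distance $1/2$ of $x$. Its relative boundary misses $K$, so $h_x>t$ there. The function $a\mapsto h_x(q+a)-\eta^\top a$ on $\mathbb B_A(1/4)$ is thus at most $t/2$ at the center and exceeds $3t/4$ on the boundary. It has an interior minimizer $a$, and $z:=q+a$ satisfies

$$P_A(p(z)-p(x))=\eta .$$

Put $\zeta:=P_Z(p(z)-p(x))$. For every $e\in\mathbb B_Z(\beta)$,

$$t/2\ge h_x(q+e)\ge h_x(z)+(\eta+\zeta)^\top(e-a)\ge\zeta^\top e-t/4 .$$

Hence $|\zeta|\le t/\beta$, and $|p(z)-p(x)|\le Ct$.

It follows that $z\mapsto P_Ap(z)+P_Zz$ maps the set in (13) onto a set containing a translate of $\mathbb B_A(t)+\mathbb B_Z(\beta)$. This translate has volume at least $ct^{d+1}$, and Lemma 3.1(i) gives (13). □

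## 5. Proximal points and tracks

Our main result locates the proximal points near any nondegenerate minimizer.

**Theorem 5.1.** *Let $f$ be closed, proper and convex, with a nondegenerate minimizer $\bar x$ and $m,k\ge1$. Let $(\rho,r)$ be admissible, and let $\chi$ be the track of Proposition 4.1.*

(i) *For all $x\in X(r/2,\rho/4)$,*

$$|p(x)-\chi(u(x))|\le C\,\mathcal E(r,\rho)^{1/(m+1)} .$$

(ii) *Suppose that, for some $\alpha\in[0,1]$ and $\kappa>0$,*

$$L(u+z;\gamma)+L(u-z;\gamma)-2L(u;\gamma)\le\kappa\rho|z|^{1+\alpha}\tag{14}$$

*whenever $|u\pm z|<r$ and $\gamma\in Q_\rho$. Then, for all $x\in X(r/2,\rho/4)$,*

$$|p(x)-\chi(u(x))|\le C\,\kappa^{m/(m+1+\alpha)}\,\mathcal E(r,\rho)^{(1+\alpha)/(m+1+\alpha)} .$$

(iii) *The thickness, which bounds the distance to the track by* (11), *satisfies*

$$\int_{|u|<r}\delta_{\rho/4}\,du\le C\,\mathcal E(r,\rho)\qquad\text{and}\qquad\mathcal E(r/2,\rho/4)\le C\int_{|u|<r}\delta_\rho\,du .$$

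**Proof.** Admissibility implies (14) with $\alpha=0$ and $\kappa=2$, so (i) is a case of (ii). By (11) and Lemma 3.2(ii),

$$|p(x)-\chi(u(x))|\le C\Delta(u(x))\qquad\text{on }X(r,\rho/4).\tag{15}$$

[(ii)] The left side of (14) is nonnegative. So the second differences of $\Delta$ are at most $\kappa|z|^{1+\alpha}$ in absolute value.

Let $|u|<r/2$ and put $s:=(\Delta(u)/\kappa)^{1/(1+\alpha)}$. Since $\Delta\ge0=\Delta(0)$,

$$\Delta(u)\le\Delta(u)+\Delta(-u)-2\Delta(0)\le\kappa|u|^{1+\alpha},$$

and so $s\le|u|$. For $|z|\le s$, the points $u\pm z$ have norm less than $r$, and

$$\Delta(u+z)+\Delta(u-z)\ge2\Delta(u)-\kappa s^{1+\alpha}=\Delta(u).$$

Integrating in $z$ and using Lemma 3.2(iii), we get $s^m\Delta(u)\le C\,\mathcal E(r,\rho)$. Solve for $\Delta(u)$ and apply (15).

[(iii)] The first inequality follows from Lemma 3.2(ii) and (iii). For the second, we estimate the content of $Y:=p(X(r/2,\rho/4))$.

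By (15), the points of $Y$ lying over zeros of $\Delta$ belong to the track, which has zero $(m+1)$-dimensional content. For each $|u|<r/2$ with $\Delta(u)>0$, consider the ball about $u$ of radius $\Delta(u)/4$. By Lemma 3.2(i), this ball lies in $\{|\cdot|<r\}$, and $\Delta\ge\Delta(u)/2$ on it.

Vitali's lemma selects disjoint balls, with centers $u_l$, whose fivefold enlargements cover all such $u$. Both $\Delta$ and $\chi$ are $C$-Lipschitz. So, by (15), the part of $Y$ over the $l$-th enlargement lies within $C\Delta(u_l)$ of $\chi(u_l)$. Therefore

$$\mathcal H^{m+1}_\infty(Y)\le C\sum_l\Delta(u_l)^{m+1}\le C\int_{|u|<r}\Delta\,du\le C\int_{|u|<r}\delta_\rho\,du .$$

Lemmas 3.1(ii) and 2.2(iii) complete the proof. □

**Example 5.2.** The exponents in (i) and (ii) cannot be increased, for any $m$ and $\alpha$, even when $k=1$.

Take $\mu=1$, $\rho=r=1/2$ and $b\in\mathbb R^m$ with $|b|=1/8$. Let $\theta_0\ge0$ be smooth and supported in the unit ball, with $\theta_0(0)=1$. Let $\varphi_0(z):=K(1+|z|^2)^{(1+\alpha)/2}$, with $K$ so large that $\varphi_0+\theta_0$ is convex. For $0<s<1/8$ put

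$$\theta(u):=\eta s^{1+\alpha}\theta_0\Big(\frac{u-b}s\Big),\qquad\varphi(u):=\eta s^{1+\alpha}\varphi_0\Big(\frac{u-b}s\Big)-l(u),$$

where the linear function $l$ makes $\nabla\varphi(0)=0$. The function

$$f(u\oplus w):=\max\{|w|,\theta(u)\}+\varphi(u)$$

is convex, with $\partial f(0)=\{0\}\times[-1,1]$. For $|\gamma|<1$,

$$L(u;\gamma)=\varphi(u)+(1-|\gamma|)\theta(u),\qquad W(u;\gamma)\subset W(u;0)=[-\theta(u),\theta(u)].$$

For a small fixed $\eta>0$, the pair $(\rho,r)$ is admissible and (14) holds with $\kappa$ independent of $s$. The set $p(X(r,\rho))$ has volume $O(s^{m+1+\alpha})$, so $\mathcal E(r,\rho)=O(s^{m+1+\alpha})$ by Lemma 3.1(ii). On the other hand, $\delta_{\rho/4}(b)=2\eta s^{1+\alpha}$. No choice of $v$ can therefore give a larger exponent.

The function $f=\sqrt{u^4+w^2}$ illustrates the case $\alpha=1$. Here $L(u;\gamma)=u^2\sqrt{1-\gamma^2}$, and the thickness is a multiple of $u^2$. By (iii) the defect has order $r^3$, and (ii) returns the exact order $r^2$. □

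We turn to the Jacobian formula. A set-valued map is called differentiable at a point if it is single-valued there and all its nearby values obey one first-order expansion.

**Theorem 5.3.** *Assume the hypotheses of Theorem 5.1. For almost every $(u,\gamma)$ with $|u|<r$ and $\gamma\in Q_\rho$, there is exactly one $x$ with $\Phi(x)=(u,\gamma)$, the mapping $p$ is differentiable at $x$, and $\partial L$ and $W$ are differentiable at $(u,\gamma)$. Let*

$$H:=\nabla^2_{uu}L(u;\gamma),\qquad B:=\bar U+\bar VJ_uW(u;\gamma),\qquad\mathcal J:=B\Big[\frac1\mu H+B^\top B\Big]^{-1}B^\top .$$

*Then*

$$\int_{|u|<r}\int_{Q_\rho}\|Jp(x)-\mathcal J\|\,d\gamma\,du\le k\mu^kE_m(X(r,\rho)).$$

**Proof.** Call $x\in X(r,\rho)$ *regular* if $Jp(x)$ exists and $J\Phi(x)$ is invertible. By the area formula, $\Phi$ maps the nonregular points onto a null set.

A regular point $x$ is isolated in its convex fiber (6), so the fiber is $\{x\}$. Since $X(r,\rho)$ is bounded, $\Phi(x')\to\Phi(x)$ then forces $x'\to x$. Hence $\Phi^{-1}$ is differentiable at $\Phi(x)$, and by (6) so are $\partial L$ and $W$.

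For a direction $\dot x$, write

$$\dot p=Jp(x)\dot x=\dot u\oplus\dot w,\qquad\dot g=\mu(\dot x-\dot p)=\dot a\oplus\dot\gamma .$$

With $D:=J_uW$, $S:=J_\gamma W$ and a suitable matrix $T$, we have $\dot w=D\dot u+S\dot\gamma$ and $\dot a=H\dot u+T\dot\gamma$. Since $Jp$ is symmetric with eigenvalues in $[0,1]$, the bilinear form

$$\dot p_1^\top\dot g_2=\dot u_1^\top H\dot u_2+\dot u_1^\top(T+D^\top)\dot\gamma_2+\dot\gamma_1^\top S^\top\dot\gamma_2$$

is symmetric and positive semidefinite. The pair $(\dot u,\dot\gamma)$ is arbitrary. Thus $T=-D^\top$, and $H$ and $S$ are symmetric and positive semidefinite.

It follows that $\dot p=B\dot u+\bar VS\dot\gamma$ and $B^\top\dot g=H\dot u$. Multiplying $\dot x=\dot p+\dot g/\mu$ by $B^\top$ gives $B\dot u=\mathcal J(\dot x-\bar VS\dot\gamma)$. Therefore

$$\dot p-\mathcal J\dot x=(I-\mathcal J)\bar VS\dot\gamma .$$

The eigenvalues of $\mathcal J$ lie in $[0,1]$, and $|\dot\gamma|\le\mu|\dot x|$. So, at every regular point,

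$$\|Jp(x)-\mathcal J\|\le\mu\operatorname{tr}S .\tag{16}$$

Finally, $S_{ii}$ is almost everywhere the derivative of the monotone slope of $t\mapsto\psi_u(\gamma',t)$. Hence $\int S_{ii}\,dt\le\ell_i(u,\gamma')$, and (9) gives the result. □

**Remark 5.4.** Suppose that $f$ has a fast track $\hat v$. The set of $\gamma$ with $\hat v(u)\in W(u;\gamma)$ is convex, so it contains $Q_\rho$ once $r$ is small. Then $\psi_u$ is affine on $Q_\rho$, and $W(u;\gamma)=\{\hat v(u)\}$ in its interior. Consequently $v=\hat v$, the thickness $\delta_\rho$ vanishes, and so does the defect near $\bar x$. By (11), nearby proximal points lie on the fast track.

By (6), $\Phi^{-1}$ is $C^1$, and its Jacobian is invertible because $\Phi$ is Lipschitz. Every point of $X(r,\rho)$ is therefore regular, with $S=0$. So (16) gives $Jp=\mathcal J$, the formula of [15].

Lastly, each $g\in\partial f(\chi(u))$ satisfies $B^\top g=\nabla L(u;0)$, since $u$ minimizes $f\circ\chi-g^\top\chi$. This affine set is parametrized by the $\mathcal V$-component of $g$, and (5) then shows that $g(x)\in\operatorname{ri}\partial f(p(x))$. We have recovered all the conclusions of [15, Theorem 5.2]. □

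The next result assumes neither nondegeneracy nor minimality.

**Theorem 5.5.** *Let $f$ be closed, proper and convex. Let $x_0\in\mathbb R^n$, $R>0$ and $0\le d<n$, and put*

$$\mathcal E_R:=R^{d+1-n}E_d(\mathbb B(x_0,R)).$$

*There is a union $\Gamma$ of at most $C$ tracks of dimension $d$, each the graph of a $C$-Lipschitz map, such that*

$$\operatorname{dist}(p(x),\Gamma)\le C\,\mathcal E_{2R}^{1/(d+1)}\qquad\text{for all }x\in\mathbb B(x_0,R).\tag{17}$$

*Moreover,*

$$c\,\mathcal E_R\le\mathcal H^{d+1}_\infty\big(p(\mathbb B(x_0,R))\big)\le C\,\mathcal E_{2R}.\tag{18}$$

**Proof.** Replacing $h(x)$ by $h(x_0+Rx)/R$ reduces the statement to Proposition 4.2 with $x_0=0$ and $R=1$. By (13), $\tau(x)^{d+1}\le C\mathcal E_2$. Together with (12), this gives (17).

The left inequality in (18) is Lemma 3.1(ii). For the right one, note that $p(x)\in\Gamma$ when $\tau(x)=0$, and that $\Gamma$ has zero $(d+1)$-dimensional content.

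Cover the remaining proximal points by the closed balls about $p(x)$ of radius $C\tau(x)$ that appear in (13). Vitali's lemma selects a disjoint subfamily, indexed by points $x_l$, whose fivefold enlargements still cover. The preimages of these balls under $p$ are disjoint. Summing (13) gives $\sum_l\tau(x_l)^{d+1}\le C\mathcal E_2$, which proves (18). □

**Remark 5.6.** The exponent in (17) is optimal. Let $f$ be the indicator function of a $(d+1)$-disc of radius $s<R$ centered at $x_0$. Then $\mathcal E_{2R}\le Cs^{d+1}$ by Lemma 3.1(ii), and every point of the disc is a proximal point. Covering the disc requires $c(s/t)^{d+1}$ balls of radius $t<s$, whereas $C(s/t)^d$ balls cover the nearby part of $\Gamma$. So some point of the disc is at distance at least $cs$ from $\Gamma$.

For $d=n-1$, the upper bound in (18) follows from the area formula. For $d=0$ it is the oscillation estimate for monotone maps of Alberti and Ambrosio [1]. It fails for general Lipschitz maps: Kaufman [11] maps a cube onto a square by a $C^1$ map of rank at most one.

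The proof of Theorem 5.5 uses only that $p$ is the Lipschitz gradient of a convex function on $\mathbb B(x_0,2R)$. By [18, Proposition 13.37], it therefore applies to any prox-bounded function that is prox-regular at $x_0$ for the subgradient $0$, provided $\mu$ is large and $R$ is small. □

We close with an application in which the hypothesis is purely topological. In the terminology of [4], it says that a locally minimal identifiable set is a topological manifold.

**Theorem 5.7.** *Let $f$ be closed, proper and convex, with minimizer $\bar x$. Let $M\subset\mathbb R^n$ be a topological manifold without boundary, of any dimension. Suppose that $p(O)$ is a neighborhood of $\bar x$ in $M$ for every sufficiently small neighborhood $O$ of $\bar x$. Then $\bar x$ is nondegenerate and $\dim M=m$. If $m,k\ge1$, then $M$ coincides near $\bar x$ with the track of Proposition 4.1 for a small admissible pair.*

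**Proof.** Assume $\bar x=0$. Let $F:=p^{-1}(0)=\partial f(0)/\mu$, a closed convex set that spans $\mathcal V$. Let $K$ be a small compact convex neighborhood of $0$, and put $Y:=p(K)$.

We use Alexander–Spanier cohomology with integer coefficients. The Vietoris–Begle theorem [19, Theorem 6.9.15] says that a closed continuous surjection between paracompact Hausdorff spaces with acyclic fibers induces isomorphisms in cohomology. It applies to $p:K\to Y$ and to $p:K\setminus F\to Y\setminus\{0\}$, whose fibers are compact and convex. By the five lemma and excision,

$$H^*(K,K\setminus F)\cong H^*(Y,Y\setminus\{0\})\cong H^*(\mathbb R^{\dim M},\mathbb R^{\dim M}\setminus\{0\}).\tag{19}$$

The right side is $\mathbb Z$ in degree $\dim M$ and zero in all other degrees.

Suppose that $0\notin\operatorname{ri}F$, and choose a small $b\in\operatorname{ri}F$. Then $-b\notin F$. Take a closed ball $N$ about $0$ in the hyperplane $b^\perp$, so small that $(b+N)\cap\mathcal V\subset F$ and $(-b+N)\cap F=\emptyset$. Let $K:=[-b,b]+N$.

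If a point of $K$ lies in $F$, then by convexity so does the segment joining it to $b+N$ in the direction $b$. Sliding in the direction $-b$ therefore retracts $K\setminus F$, by deformation, onto the convex set $-b+N$. The left side of (19) vanishes, which is a contradiction. Hence $\bar x$ is nondegenerate.

Now take $K:=\mathbb B_{\mathcal U}(s)+\mathbb B_{\mathcal V}(s)$ with $s$ small, so that $K\cap F=\mathbb B_{\mathcal V}(s)$. The left side of (19) is then $\mathbb Z$ in degree $m$. Thus $\dim M=m$.

Suppose that $\operatorname{rank}Jp(x)>m$ at some $x$ near $0$. Choose linear maps $T:\mathbb R^{m+1}\to\mathbb R^n$ and $\pi:\mathbb R^n\to\mathbb R^{m+1}$ with $\pi Jp(x)T=I$. On a small ball $|z|\le s$, the map $z\mapsto\pi(p(x+Tz)-p(x))$ is within $s/2$ of the identity. By Brouwer's theorem, every continuous map within $s/2$ of it has a zero.

So $y\mapsto\pi(y-p(x))$, defined on a compact subset of $M$, has a zero that no small uniform perturbation removes. This is impossible for a map from a space of dimension at most $m$ into $\mathbb R^{m+1}$ [9, Theorem VI 1]. Hence $\operatorname{rank}Jp\le m$ wherever $Jp$ exists near $0$.

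If $m,k\ge1$, Lemma 2.2 provides an admissible pair with $\mathcal E(r,\rho)=0$. By Theorem 5.1(i) and Lemma 2.2(iii), $p(X(r/2,\rho/4))=\{\chi(u):|u|<r/2\}$. This set is a neighborhood of $0$ in $M$. □

## 6. Concluding remarks

A proximal step near a nondegenerate minimizer can be read as an approximate $\mathcal V$-step whether or not a fast track exists, with an error governed by the defect. For example, suppose that (14) holds with $\alpha=1$. By Theorem 5.1(ii), the track is then accurate to $o(|u|^2)$ whenever $E_m(X(r,\rho))=o(r^{m+2})$ as $r\to0$.

The tracks cannot be made smooth in general, even when the defect vanishes. For a finite convex function $\varphi$ with $\varphi(0)=0$ and $\nabla\varphi(0)=0$, the track of $\max\{w,2\varphi(u)-w\}$ is the graph of $\varphi$, which may have kinks arbitrarily close to $0$.

We have not optimized the dependence of the constants on $n$, and we make no claim about the convergence of an algorithm. Estimating the defect from the approximate proximal points produced by a bundle method remains to be investigated.
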